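# A Hyperplane Argument for the Variance of SURE in Signal/Image Deconvolution Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the accuracy of Stein's unbiased risk estimate when blurred and noisy data are restored by a nonlinear processing of their frame coefficients. Pesquet, Benazza-Benyahia and Chaux computed the variance of the gap between this estimate and the actual squared error. We give a short, self-contained proof of their formula in its full generality. It rests on one observation: the two sides of the underlying Gaussian covariance identity differ by an alternating bilinear form whose kernel contains a hyperplane, and such a form is zero. The argument applies directly to nonsmooth estimating functions. It involves no second derivative, no smoothing and no density theorem.

## I. Introduction

A recorded signal or image is usually a blurred and noisy version of the one of interest. Methods for undoing this degradation depend on parameters, which would ideally be tuned by minimizing the squared restoration error. This error is not observable but, for Gaussian noise, it can be replaced by Stein's Unbiased Risk Estimate (SURE) [1]. This has been done for wavelet shrinkage [2], for linear expansions of thresholds [3] and for linear inverse problems [4]. One then needs to know how far SURE lies from the error it replaces.

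For twice differentiable denoisers, the answer was given by Stein [1, Theorem 3]. Common rules such as soft thresholding are not that regular. In [5], Pesquet, Benazza-Benyahia and Chaux obtained an exact variance formula which requires only one derivative. It allows a non-invertible blur and arbitrary analysis and synthesis families. Their proof establishes four extensions of Stein's identity, splits the error into three parts, and evaluates the six resulting second moments. Related formulas were later given for the Lasso [6] and for weighted risks in linear inverse problems [7].

The shortest earlier route that we know is that of Bellec and Zhang [8, Theorems 2.1 and 3.1], whose denoising argument readily adapts to deconvolution. They write the error of SURE as the Gaussian divergence of a single vector field and apply a second-order Stein formula, also known as the isometry of the Skorokhod integral [9, Section 1.3]. This formula is first proved for twice continuously differentiable fields, where the second derivatives cancel by Schwarz's theorem. It is then extended by approximation, using the density of smooth functions in the Gaussian Sobolev space [10, Proposition 1.5.2]. This second stage is needed to reach the estimators of [5].

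In this paper, both stages are replaced by a few lines of linear algebra. Each nonlinearity in the estimator depends on a single coefficient, so it is constant along a hyperplane of directions, and so is its derivative. The required covariance identity is bilinear in two directions. It is an instance of Stein's first-order identity when the two directions coincide, and again when the first lies in the hyperplane. These two cases imply all the others.

Section II describes the model, and Section III contains the Gaussian identities. Section IV relates them to the risk estimate, whose variance is given in Section V. Section VI concludes.

## II. Problem statement

### A. Background

Let $\mathbb D=\prod_{j=1}^d\{0,\dots,D_j-1\}$ be a grid with $D$ points. Real fields on $\mathbb D$ are identified with vectors of $\mathbb R^D$, and we set $\mathcal E(v)=\|v\|^2/D$. The discrete Fourier transform is normalized so that Parseval's formula reads $\langle u,v\rangle=D^{-1}\sum_{\mathbf p\in\mathbb D}U(\mathbf p)V(\mathbf p)^*$. The observation is

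$$r=h*s+n,$$

where $*$ is the periodic convolution and $h$ is a known real kernel with frequency response $H$. The unknown field $s$ satisfies $\mathsf E\|s\|^2<\infty$. The noise $n\sim\mathcal N(0,\gamma I)$, with $\gamma>0$, is independent of $s$.

Fix $\chi\ge0$ and let $\mathbb Q=\{\mathbf p\in\mathbb D: |H(\mathbf p)|>\chi\}$. Let $\Pi$ and $K$ be the filters whose frequency responses are $1$ and $1/H$, respectively, on $\mathbb Q$, and zero elsewhere. Both are real because $h$ is real. The filter $\Pi$ is an orthogonal projector, and $\Pi K=K\Pi=K$. The observable part of $s$ and the inverse-filtered data are

$$\underline s=\Pi s,\qquad \underline{\widetilde r}=Kr=\underline s+Kn. \tag{1}$$

Put $M=K^\top K$. The frequency responses of $K$ and $K^\top$ are conjugate, so

$$\|K^\top v\|=\|Kv\|,\qquad \operatorname{tr}(M^k)=\sum_{\mathbf p\in\mathbb Q}|H(\mathbf p)|^{-2k}\quad(k=1,2). \tag{2}$$

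### B. Class of nonlinear estimators

Take any analysis vectors $(\varphi_\ell)_{1\le\ell\le L}$ and synthesis vectors $(\widetilde\varphi_\ell)_{1\le\ell\le L}$ in $\mathbb R^D$, with Fourier transforms $\Phi_\ell$ and $\widetilde\Phi_\ell$. The estimator studied in [5] is

$$\widehat s=\sum_{\ell=1}^L\Theta_\ell(r_\ell)\,\Pi\widetilde\varphi_\ell,\qquad r_\ell=\langle\Pi r,\varphi_\ell\rangle .$$

**Assumption 1.** For every $\ell$:

(i) $\Theta_\ell:\mathbb R\to\mathbb R$ is locally absolutely continuous, that is, an indefinite integral of a Borel function $\Theta_\ell'$;

(ii) $\mathsf E|\Theta_\ell(r_\ell)|^3<\infty$ and $\mathsf E|\Theta'_\ell(r_\ell)|^3<\infty$.

These hypotheses are compared with those of [5] in Remark 2.

Set $a_\ell=\Pi\varphi_\ell$ and $b_\ell=K^\top\widetilde\varphi_\ell$. By Parseval's formula, the cross-correlations used in [5] are inner products of these vectors:

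$$\overline\gamma_{\ell,i}:=\frac1D\sum_{\mathbf p\in\mathbb Q}\frac{\Phi_\ell(\mathbf p)\widetilde\Phi_i(\mathbf p)^*}{H(\mathbf p)}=\langle K\varphi_\ell,\widetilde\varphi_i\rangle=\langle a_\ell,b_i\rangle. \tag{3}$$

## III. Stein-type identities

In this section, all random variables are Borel functions of $n$. We say that $u$ has the derivative $\partial_bu$ along $b\in\mathbb R^D$ if, for every $y$, the map $t\mapsto u(y+tb)$ is an indefinite integral of $t\mapsto\partial_bu(y+tb)$. Nothing is required in other directions, where $u$ may even jump. We then write

$$\delta_bu=\langle b,n\rangle u-\gamma\,\partial_bu .$$

The product rule for absolutely continuous functions gives

$$\delta_b(uv)=v\,\delta_bu-\gamma\,u\,\partial_bv. \tag{4}$$

Our analytic tool is Stein's first-order identity, whose proof is recalled for completeness.

**Proposition 1** [1]. *If $\langle b,n\rangle u$ and $\partial_bu$ are integrable, then $\mathsf E[\delta_bu]=0$.*

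*Proof.* We may assume that $\|b\|=1$. Write $n=y+tb$, where $y\perp b$ is independent of $t\sim\mathcal N(0,\gamma)$. Let $p$ be the density of $t$, and put $w(t)=u(y+tb)p(t)$. Then $(\delta_bu)(y+tb)\,p(t)=-\gamma w'(t)$ almost everywhere. For almost every $y$, both $w'(t)$ and $t\,w(t)$ are integrable, by Fubini's theorem. Hence $w$ has limits at $\pm\infty$, these limits are zero, and $\int w'=0$. ∎

By a *ridge function* we mean $f=\theta(\langle a,n\rangle)$, where $a\in\mathbb R^D$, $\theta$ is locally absolutely continuous, and

$$(1+\|n\|)f\quad\text{and}\quad\theta'(\langle a,n\rangle)\quad\text{are square integrable.} \tag{5}$$

It has the derivative $\partial_bf=\langle a,b\rangle\,\theta'(\langle a,n\rangle)$ along every $b$.

A *ridge field* is a finite sum $F=\sum_kf_kc_k$, with ridge functions $f_k$ and fixed vectors $c_k\in\mathbb R^D$. Its Jacobian matrix $F'$ and its Gaussian divergence $\delta F$ are given by

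$$F'b=\sum_k(\partial_bf_k)\,c_k,\qquad \delta F=\langle n,F\rangle-\gamma\operatorname{tr}F'=\sum_k\delta_{c_k}f_k .$$

Ridge fields include the affine maps of $n$, and they are stable under sums and under multiplication by a fixed matrix. By Proposition 1,

$$\mathsf E[\delta F]=0. \tag{6}$$

The second moments are as follows (see Appendix A).

**Proposition 2.** *For all ridge functions $f,g$ and all $b,c\in\mathbb R^D$,*

$$\mathsf E[\delta_bf\,\delta_cg]=\gamma\langle b,c\rangle\,\mathsf E[fg]+\gamma^2\,\mathsf E[\partial_cf\,\partial_bg]. \tag{7}$$

*Consequently, every ridge field satisfies*

$$\mathsf E[(\delta F)^2]=\gamma\,\mathsf E\|F\|^2+\gamma^2\,\mathsf E\operatorname{tr}\big((F')^2\big). \tag{8}$$

**Remark 1.**

(i) These identities are known, and they hold for general Sobolev fields [8], [9]. The contribution here is their proof for the fields that occur in the restoration problem. Like the smooth computation in [8], it uses Stein's identity twice. Unlike that computation, it creates no second derivatives and needs no approximation step afterwards.

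(ii) Integration along a direction that leaves one nonlinearity fixed already occurs at the end of [5, Appendix A]. The observation that we believe to be new is that the difference of the two sides of (7) is alternating, so that such directions determine it completely.

(iii) The passage from (8) to the variance, in Proposition 3 and Appendix B, adapts the denoising computation of [8, Theorem 3.1].

## IV. Use of the identities in deconvolution

The observable part of the squared error is $\mathcal E_o=\mathcal E(\widehat s-\underline s)$. Its estimate in [5] is

$$\widehat{\mathcal E}_o=\mathcal E(\widehat s-\underline{\widetilde r})+\widehat\Delta,\qquad 
\widehat\Delta=\frac\gamma D\Big(2\sum_{\ell=1}^L\Theta_\ell'(r_\ell)\,\overline\gamma_{\ell,\ell}-\sum_{\mathbf p\in\mathbb Q}|H(\mathbf p)|^{-2}\Big).$$

To compare the two, define

$$F=2K^\top(\widehat s-\underline s)-Mn,\qquad J=\sum_{\ell=1}^L\Theta_\ell'(r_\ell)\,b_\ell a_\ell^\top .$$

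**Proposition 3.** *Under Assumption 1, for almost every fixed value of $s$, $F$ is a ridge field with $F'=2J-M$, and*

$$D\,(\mathcal E_o-\widehat{\mathcal E}_o)=\delta F. \tag{9}$$

*In particular, $\mathsf E[\mathcal E_o-\widehat{\mathcal E}_o\mid s]=0$.*

*Proof.* For almost every $s$, the moments in Assumption 1(ii) are finite conditionally on $s$. Since $r_\ell=\langle a_\ell,h*s\rangle+\langle a_\ell,n\rangle$, each $\Theta_\ell(r_\ell)$ is then a ridge function, (5) following from Hölder's inequality. Moreover, $K^\top\widehat s=\sum_\ell\Theta_\ell(r_\ell)b_\ell$. So $F$ is a ridge field with Jacobian $2J-M$. By (1),

$$\|\widehat s-\underline s\|^2-\|\widehat s-\underline{\widetilde r}\|^2=2\langle Kn,\widehat s-\underline s\rangle-\|Kn\|^2=\langle n,F\rangle,$$

while (2) and (3) give $D\widehat\Delta=\gamma\operatorname{tr}(2J-M)$. Subtracting yields (9), and the last claim follows from (6). ∎

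## V. Variance of the empirical risk estimate

We now come to the main result of [5], which is Proposition 5 of that paper (see Appendix B for the proof). As there, $\widehat s_H=K\widehat s$ and $\widetilde r_H=K\underline{\widetilde r}$.

**Proposition 4.** *Under Assumption 1,*

$$
\begin{aligned}
\mathsf{Var}[\mathcal E_o-\widehat{\mathcal E}_o]={}&\frac{4\gamma}{D}\,\mathsf E\big[\mathcal E(\widehat s_H-\widetilde r_H)\big]
+\frac{4\gamma^2}{D^2}\sum_{\ell=1}^L\sum_{i=1}^L\mathsf E[\Theta_\ell'(r_\ell)\Theta_i'(r_i)]\,\overline\gamma_{\ell,i}\,\overline\gamma_{i,\ell}\\
&-\frac{2\gamma^2}{D^2}\sum_{\mathbf p\in\mathbb Q}\frac1{|H(\mathbf p)|^4}.
\end{aligned}\tag{10}
$$

**Remark 2.**

(i) In [5], the functions $\Theta_\ell$ are described as continuous and almost everywhere differentiable. This has to be understood as Assumption 1(i), which is Stein's condition and is what the integrations by parts in [5] use. Under the literal reading, (10) fails for a Cantor function (see Appendix C). The corresponding caveat for the unbiasedness of SURE is discussed in [11].

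(ii) A growth condition on $\Theta_\ell$ at infinity is also imposed in [5]. It is not needed here.

(iii) The exponent $3$ in Assumption 1(ii), which is the one in [5], can be lowered to $2$, the exponent in [8] (see Appendix C).

## VI. Conclusions

The variance formula of [5] follows from one-dimensional integration by parts and from the fact that an alternating form whose kernel contains a hyperplane is zero. The estimating functions are differentiated once and are never smoothed. The convolution structure only serves to express norms, traces and inner products in the frequency domain. No moments of Fourier coefficients have to be computed, and invertible and non-invertible blurs are treated together.

## Appendix A. Proof of Proposition 2

Let $g=\theta(\langle a,n\rangle)$, and set

$$Z(b,c)=\delta_bf\,\delta_cg-\gamma\langle b,c\rangle fg-\gamma^2\,\partial_cf\,\partial_bg .$$

We must show that the bilinear form $B(b,c)=\mathsf E[Z(b,c)]$ is zero. By (5), the functions $f$ and $g$, their products with linear forms in $n$, and their directional derivatives are square integrable. Every term below is a linear combination of products of two such factors. So $B$ is well defined, and Proposition 1 applies in both of the following cases.

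- **Case $c=b$.** The terms in $\gamma^2$ cancel, which leaves

$$Z(b,b)=\langle b,n\rangle^2fg-\gamma\langle b,n\rangle\,\partial_b(fg)-\gamma\|b\|^2fg=\delta_b\big(\langle b,n\rangle fg\big).$$

  Hence $B(b,b)=0$.

- **Case $b\perp a$.** Both $g$ and $\partial_cg$ are functions of $\langle a,n\rangle$, so they are constant on every line parallel to $b$. Thus $\partial_bg=0$, and $\delta_cg=\langle c,n\rangle g-\gamma\partial_cg$ is affine on each such line, with $\partial_b(\delta_cg)=\langle b,c\rangle g$. By (4),

$$Z(b,c)=\delta_cg\,\delta_bf-\gamma f\langle b,c\rangle g=\delta_b(f\,\delta_cg).$$

  Hence $B(b,c)=0$ for every $c$.

By the first case, $B$ is antisymmetric. By the second, it therefore vanishes whenever either argument is orthogonal to $a$. So $B(b,c)$ is unchanged when $b$ and $c$ are projected onto $\mathbb Ra$, and it is a multiple of $B(a,a)=0$. This proves (7).

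For $F=\sum_kf_kc_k$, apply (7) to $(f,g,b,c)=(f_j,f_k,c_j,c_k)$ and sum over $j$ and $k$. Since $\operatorname{tr}((F')^2)=\sum_{j,k}\partial_{c_k}f_j\,\partial_{c_j}f_k$, the sum is (8). ∎

## Appendix B. Proof of Proposition 4

Let $\mathsf E_s$ denote expectation given $s$, and let $F$ be as in Proposition 3. As $M$ is symmetric,

$$\|F\|^2=\|F-Mn\|^2+\langle n,M(2F-Mn)\rangle .$$

The ridge field $M(2F-Mn)$ has Jacobian $4MJ-3M^2$. By (6), the last term thus has conditional mean $\gamma\,\mathsf E_s\operatorname{tr}(4MJ-3M^2)$. Inserting this in (8) gives

$$
\begin{aligned}
\mathsf E_s[(\delta F)^2]&=\gamma\,\mathsf E_s\|F-Mn\|^2+\gamma^2\,\mathsf E_s\operatorname{tr}\big(4MJ-3M^2+(2J-M)^2\big)\\
&=\gamma\,\mathsf E_s\|F-Mn\|^2+4\gamma^2\,\mathsf E_s\operatorname{tr}(J^2)-2\gamma^2\operatorname{tr}(M^2).
\end{aligned}\tag{11}
$$

By (1), $F-Mn=2K^\top(\widehat s-\underline{\widetilde r})$. Hence (2) and (3) give

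$$\|F-Mn\|^2=4D\,\mathcal E(\widehat s_H-\widetilde r_H),\qquad \operatorname{tr}(J^2)=\sum_{\ell,i}\Theta_\ell'(r_\ell)\Theta_i'(r_i)\,\overline\gamma_{\ell,i}\,\overline\gamma_{i,\ell}.$$

Both quantities are integrable, because $r$, $\Theta_\ell(r_\ell)$ and $\Theta_\ell'(r_\ell)$ are square integrable. By Proposition 3, $\mathcal E_o-\widehat{\mathcal E}_o=\delta F/D$ has conditional mean zero. Averaging (11) over $s$, dividing by $D^2$ and using (2) for $\operatorname{tr}(M^2)$ yields (10). ∎

## Appendix C. Proof of the claims in Remark 2

This appendix is not used in the proof of Proposition 4.

*Absolute continuity cannot be dropped.* Take $D=L=1$, $H=\gamma=\varphi_1=\widetilde\varphi_1=1$, $\chi=0$ and $s=0$. Let $C$ be the Cantor function, translated so that it rises from $0$ to $1$ on $[2,3]$ and is constant on either side. For $t\in\mathbb R$, the function $\Theta_1=tC$ is bounded and continuous, with zero derivative almost everywhere. Formula (10) would read

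$$\mathsf{Var}\big[2t\,nC(n)-n^2+1\big]=4\,\mathsf E\big[(tC(n)-n)^2\big]-2 .$$

Both sides are polynomials in $t$, with linear coefficients $-4\mathsf E[(n^3-n)C(n)]$ and $-8\mathsf E[nC(n)]$. These differ, because $\mathsf E[(n^3-3n)C(n)]>0$. So the equality fails for some $t$.

*Second moments suffice.* Third moments were used only to check (5). Suppose merely that $f=\theta(\langle a,n\rangle)$ and $\theta'(\langle a,n\rangle)$ are square integrable. The clipped function $f_k=\max(-k,\min(f,k))$ is a ridge function, with $|f_k|\le|f|$ and $|\partial_bf_k|\le|\partial_bf|$. By (7),

$$\mathsf E[(\delta_bf_k)^2]\le\gamma\|b\|^2\,\mathsf E[f^2]+\gamma^2\,\mathsf E[(\partial_bf)^2].$$

Thus $\langle b,n\rangle f_k=\delta_bf_k+\gamma\partial_bf_k$ is bounded in $L^2$ uniformly in $k$. By monotone convergence, $\langle b,n\rangle f\in L^2$ for every $b$, so (5) holds. ∎

## References

Statement numbers in [5] and [8] refer to the arXiv versions.

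[1] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, no. 6, pp. 1135–1151, 1981.

[2] D. L. Donoho and I. M. Johnstone, "Adapting to unknown smoothness via wavelet shrinkage," *J. Amer. Statist. Assoc.*, vol. 90, pp. 1200–1224, 1995.

[3] T. Blu and F. Luisier, "The SURE-LET approach to image denoising," *IEEE Trans. Image Process.*, vol. 16, no. 11, pp. 2778–2786, 2007.

[4] Y. C. Eldar, "Generalized SURE for exponential families: Applications to regularization," *IEEE Trans. Signal Process.*, vol. 57, no. 2, pp. 471–481, 2009.

[5] J.-C. Pesquet, A. Benazza-Benyahia and C. Chaux, "A SURE approach for digital signal/image deconvolution problems," *IEEE Trans. Signal Process.*, vol. 57, no. 12, 2009; arXiv:0810.4807.

[6] C. Dossal, M. Kachour, M. J. Fadili, G. Peyré and C. Chesneau, "The degrees of freedom of the Lasso for general design matrix," *Statist. Sinica*, vol. 23, 2013; arXiv:1111.1162.

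[7] S. Vaiter, C.-A. Deledalle, G. Peyré, C. Dossal and J. Fadili, "Local behavior of sparse analysis regularization: Applications to risk estimation," *Appl. Comput. Harmon. Anal.*, vol. 35, 2013; arXiv:1204.3212.

[8] P. C. Bellec and C.-H. Zhang, "Second-order Stein: SURE for SURE and other applications in high-dimensional inference," *Ann. Statist.*, vol. 49, no. 4, pp. 1864–1903, 2021; arXiv:1811.04121.

[9] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[10] V. I. Bogachev, *Gaussian Measures*. American Mathematical Society, 1998.

[11] N. R. Hansen, "A comment on Stein's unbiased risk estimate for reduced rank estimators," arXiv:1708.09657, 2017.
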